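\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\define}{\buildrel \Delta \over =}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\rk}{{\rm rk}}
\begin{document}

\title{A Group Configuration Theorem for Sequential and Bratteli-Vershik Information Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiterminal source on a Bratteli diagram has one entropy rate for each set of terminals. We show that finitely many linear equations among these rates can force the source to come from a compact group. Suppose there are $k\geq 3$ texts and a key for each pair of texts. Assume, only in the sense of entropy rates, that each key converts either of its texts into the other, that each text is independent of the set of all keys, and that the keys attached to any one text are independent. Then, in an extension of the underlying dynamical system and up to information of rate zero, the texts are the images of one message under independent Haar-distributed elements of a compact group, and each key determines the quotient of two of these elements. The group may vary with the zero-entropy part of the source. This analogue of Hrushovski's group configuration theorem holds for finite-entropy factors of any invertible measure-preserving system on a standard probability space, and so also for stationary sequential sources. We deduce a description of all sources whose rates are $t$ times the rank function of a complete graph on at least four vertices. For sequential sources with completely positive entropy, the possible $t$ are exactly the convergent sums of logarithmic Mahler measures of nonzero integer polynomials.
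\end{abstract}

\section{Introduction}

Let $\Sigma$ be a product of finite alphabets, one for each of finitely many terminals. A stationary sequential source with alphabet $\Sigma$ has an entropy rate for each set of terminals. Classical theory explains what these numbers mean, through the Shannon-McMillan-Breiman theorem and the theorems on lossless and distributed compression \cite{cover}. Kieffer \cite{kieffer} carried the single-terminal theory over to sources on a regular Bratteli diagram. Such a source is only a sequence of block distributions tied together by a linear compatibility relation. He showed that its entropy rate is nevertheless the entropy of a dynamical system.

These theorems start from a source and interpret its rates. One can also ask what the rates reveal about how the source was built. For finite random variables, Mat\'u\v{s} \cite{matus} found a case in which they reveal everything. Place six variables on the edges of a tetrahedron, and suppose that every set of edges has entropy $t$ times its rank in the graph. Then, up to relabeling, the variables are the quotients $g_sg_r^{-1}$ of four independent uniform elements of a group of order $2^t$. In model theory, Hrushovski's group configuration theorem \cite{hrushovski}, \cite[Chap.~5]{pillay} recovers a group action from a similar pattern of algebraic dependence, after independent parameters are added. Gowers and Long \cite{gowerslong} treated Latin squares that satisfy a fixed positive fraction of the associativity constraints, and obtained approximate subgroups of metric groups.

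This paper proves a group configuration theorem for entropy rate. We know of no earlier one. The difficulty is that an equation among rates holds for blocks of length $n$ only with an error $o(n)$. No block need be a function of other blocks, and even the entire processes need not satisfy an exact functional relation (Example 1.3). So there is no operation at hand whose associativity could be tested. We instead use the same keys on infinitely many texts, extract the information that all the resulting sequences share, and obtain the group as the symmetry group of that information. The group is compact, and no parameters of positive entropy are needed.

{\it Notation and Terminology.}
\begin{itemize}
\item Logarithms are to base 2. A {\it system} is a standard probability space with an invertible measure-preserving transformation $T$. Ergodicity is not assumed. A {\it factor} is a sub sigma-field invariant under $T$ and $T^{-1}$, taken modulo null sets. A random object that generates a factor is identified with that factor. An {\it extension} of a system is a system that has it as a factor.
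\item For a finite partition $\alpha$, put $\alpha_m^\infty\define\bigvee_{j\geq m}T^{-j}\alpha$. For factors $A,C$, put
$$h(\alpha|C)\define H(\alpha|\alpha_1^\infty\vee C),\qquad h(A|C)\define\sup_{\alpha\subset A}h(\alpha|C).$$
We write $h(A)$ when $C$ is trivial. If $A$ is generated by a stationary finite-alphabet process, $h(A)$ is its entropy rate.
\item $A\prec C$ means $h(A|C)=0$, and $A\approx C$ means $A\prec C\prec A$. The {\it closure} $\overline C$ is the largest factor $A$ with $A\prec C$. The closure of the trivial factor is the {\it Pinsker factor}. If it is trivial, the system has {\it completely positive entropy}.
\item $A\perp_C A'$ denotes exact conditional independence given $C$. To {\it glue} two probability spaces over a common random object is to couple them so that they share this object and are conditionally independent given it. Gluing two systems over a common factor gives an extension of both.
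\end{itemize}

\subsection{Multiterminal Bratteli-Vershik sources}

Fix an integer $\beta\geq2$. The vertices at level $n$ of the Bratteli diagram $D_\beta(\Sigma)$ are the strings in $\Sigma^{\beta^n}$. Each string at level $n+1$ is joined to its $\beta$ consecutive pieces of length $\beta^n$. Every regular diagram in the sense of \cite{kieffer} is isomorphic to a subdiagram of some $D_\beta(\Sigma)$. A {\it Bratteli-Vershik source} (B-V source) $\mu$ is a sequence of PMFs $\mu_n$ on the levels, such that $\mu_n$ is the average of the distributions of the $\beta$ pieces under $\mu_{n+1}$. Its entropy rate is $H_\infty(\mu)\define\lim_n\beta^{-n}H(\mu_n)$. The block distributions of a stationary sequential source form a B-V source with the same rate.

An infinite path consists of vertices $X_n$ and digits $Z_n\in\{0,\ldots,\beta-1\}$, where $X_n$ is piece number $Z_n$ of $X_{n+1}$. The Vershik transformation $T$ adds one, with carry, to the digit sequence and leaves $X_n$ unchanged for all large $n$. There is a unique measure $P_\mu$ on paths under which, for every $n$, the vertex $X_n$ has PMF $\mu_n$ and $(Z_0,\ldots,Z_{n-1})$ is uniform and independent of $X_n$. This measure is $T$-invariant, and the process $(X_0\circ T^j)_j$ has entropy rate $H_\infty(\mu)$ \cite[Thm.~3.2, Thm.~3.5 and the remark after it]{kieffer}.

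Now let $\Sigma=\prod_{i\in I}\Sigma_i$. For $J\subset I$, keeping only the terminals in $J$ gives a B-V source $\mu^J$. Let $A_i$ be the factor of the path space generated by the $i$-th components of the letters $X_0\circ T^j$.

{\bf Lemma 1.1.} {\it $h(\bigvee_{i\in J}A_i)=H_\infty(\mu^J)$ for every $J\subset I$.}

{\it Proof.} Delete the terminals outside $J$ from every vertex of a path and keep the digits. This map commutes with the Vershik transformations and carries $P_\mu$ to $P_{\mu^J}$. Apply the quoted result to $\mu^J$. $\Box$

We therefore state our results for factors of an arbitrary system. For a B-V source, each entropy condition on the terminals is a linear equation among the numbers $H_\infty(\mu^J)$. For a sequential source, the system is the two-sided shift.

\subsection{Configurations and group ciphers}

{\it Definition: Configuration.} Let $k\geq3$. Take finite-entropy factors $x_1,\ldots,x_k$, called {\it texts}, and finite-entropy factors $a_{rs}=a_{sr}$ $(r\neq s)$, called {\it keys}. Let $a$ be the join of all the keys. These factors form a {\it configuration} if
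\begin{itemize}
\item {\bf (a.1):} $x_s\prec x_r\vee a_{rs}$ for all $r\neq s$.
\item {\bf (a.2):} $h(x_r|a)=h(x_r)$ for all $r$.
\item {\bf (a.3):} $h(\bigvee_{s\neq r}a_{rs})=\sum_{s\neq r}h(a_{rs})$ for all $r$.
\end{itemize}
The configuration is {\it tight} if also $a_{rs}\prec x_r\vee x_s$ for all $r\neq s$.

For $k=3$, the conditions describe a text $x_1$ enciphered first with $a_{12}$ and then with $a_{23}$. The same result can be reached with one key $a_{13}$, which is independent of each of the other two. The finite prototype is Shannon's notion of a pure cipher \cite{shannon}.

In the next definition, a measure-preserving bijection $g$ is taken modulo null sets. It is identified with its {\it graph measure}, the distribution of $(u,gu)$. Spaces of measures carry the weak topology.

{\it Definition: Group cipher.} Let $Y$ be a zero-entropy system, called the {\it base}, with points $y$. Let $M$ be a compact metric space. Suppose that we are given
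\begin{itemize}
\item {\bf (b.1):} a probability measure $m_y$ on $M$, and a compact group $G_y$ of measure-preserving bijections of $(M,m_y)$;
\item {\bf (b.2):} a measure-preserving bijection $S_y:(M,m_y)\to(M,m_{Ty})$ such that $\theta_y(g)\define S_ygS_y^{-1}$ maps $G_y$ onto $G_{Ty}$;
\item {\bf (b.3):} elements $c_1(y),\ldots,c_k(y)$ of $G_{Ty}$.
\end{itemize}
We require $m_y$, $S_y$, $c_r(y)$ and the Haar measure of $G_y$ to be measurable in $y$. Given $y$, draw a {\it message} $\eta$ from $m_y$ and Haar-distributed elements $g_1,\ldots,g_k$ of $G_y$, all independently. The {\it group cipher} is the system formed by $(y,\eta,g_1,\ldots,g_k)$ with the transformation
$$y\to Ty,\qquad \eta\to S_y\eta,\qquad g_r\to c_r(y)\theta_y(g_r).$$
Its texts and keys are
$$z_r\define g_r\eta,\qquad d_{rs}\define g_sg_r^{-1}.$$
Each of $\eta$, $g_r$, $z_r$, $d_{rs}$, taken together with $y$, generates a factor, which we denote by the same symbol. The {\it key rate} is the entropy of $(y,g)\to(Ty,\theta_y(g))$, where $g$ is Haar distributed given $y$.

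\textbf{Example 1.1.} Let $\Delta$ be a finite group. Take a trivial base, let $G=\Delta^{\mathbb Z}$ act on $M=\Delta^{\mathbb Z}$ by translations, and let $S$ be the shift. Here and in the next two examples, $m$ is Haar measure and each $c_r$ is the identity. This gives the memoryless sources in Mat\'u\v{s}'s theorem, with key rate $\log|\Delta|$.

\textbf{Example 1.2.} Keep $M$ and $S$. Let the base be the $\beta$-adic adding machine, and fix an event $E$ in it of probability $p$. Let $G_y$ consist of the sequences whose $j$-th entry is the identity whenever $T^jy\notin E$. The key rate is $p\log|\Delta|$. Thus every nonnegative real number is a key rate.

\textbf{Example 1.3.} Take a trivial base, let $G=M={\mathbb R}^2/{\mathbb Z}^2$, and let $S(u,v)=(2u+v,u+v)$. The key rate is $\log((3+\sqrt5)/2)$. Now replace each text and each key by its class modulo sign. This changes no entropy, so we still have a tight configuration, and Krieger's generator theorem \cite{krieger} turns it into a finite-alphabet source. But a text and a key now leave two possibilities for the other text.

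\subsection{Organization of Paper}

Sections 2 and 3 prepare the proof of the main theorem, which is given in Section 4.

{\bf Theorem 1.2: Group Configuration Theorem.} {\it Let $k\geq3$, and let $(x_r,a_{rs})$ be a configuration in a system with Pinsker factor $Y$. Then some extension of the system contains a group cipher with base $Y$ such that}
\begin{itemize}
\item {\bf (c.1):} {\it $x_r\approx z_r$ for all $r$;}
\item {\bf (c.2):} {\it $d_{rs}\prec a_{rs}$ for all $r\neq s$;}
\item {\bf (c.3):} {\it given $Y$, the message $\eta$ is independent of $(a,g_1,\ldots,g_k)$.}
\end{itemize}
{\it If the configuration is tight, then $d_{rs}\approx a_{rs}$. Conversely, (c.1)-(c.3) imply (a.1) and (a.2).}

Section 5 proves the remaining three theorems. For a set $E$ of edges of the complete graph on $\{1,\ldots,k\}$, let $\rk(E)$ be the number of edges in a largest forest contained in $E$. Factors $a_{rs}$ placed on the edges have the {\it complete graph pattern of rate $t$}, where $0\leq t<\infty$, if
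\begin{equation}
h\Big(\bigvee_{e\in E}a_e\Big)=t\,\rk(E)\quad\mbox{for every edge set }E.
\label{pattern}
\end{equation}

{\bf Theorem 1.3: Complete Graph Theorem.} {\it Let $k\geq4$. Factors $a_{rs}$ of a system have the complete graph pattern of rate $t$ if and only if some extension contains a group cipher of key rate $t$ with $a_{rs}\approx d_{rs}$ for all $r\neq s$. The base may be taken to be the Pinsker factor of the given system.}

Two group ciphers that represent the same source can be placed in one system by gluing. The next result says that they are then related algebraically.

{\bf Theorem 1.4: Correspondence Theorem.} {\it Suppose that a system contains two group ciphers of finite key rate, with groups $G_y$ and $G'_{y'}$, and that $d_{rs}\approx d'_{rs}$ for distinct $r,s\in\{1,2,3\}$. Then, given the Pinsker factor of the system, $(d_{12},d'_{12})$ is almost surely Haar distributed on a coset of a closed subgroup of $G_y\times G'_{y'}$.}

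The logarithmic Mahler measure of a nonzero integer polynomial $p$ is ${\rm m}(p)\define\int_0^1\log|p(e^{2\pi iu})|\,du$.

{\bf Theorem 1.5: Rate Theorem.} {\it Let $k\geq4$ and $0\leq t<\infty$. The complete graph pattern of rate $t$ is realized by a stationary finite-alphabet sequential source with completely positive entropy if and only if $t$ is a finite or countable sum of numbers ${\rm m}(p)$.}

{\bf Remarks.}
\begin{itemize}
\item The hypotheses are exact equations among rates. We prove nothing about sources that satisfy them approximately. The extensions we construct need not be ergodic.
\item Lehmer's conjecture asserts that the positive values of ${\rm m}(p)$ are bounded away from zero. If it holds, the rates in Theorem 1.5 form a countable set with a gap above zero. If it fails, every rate occurs. This is Lind's dichotomy for group automorphisms \cite{lind,msw}, now applying to sources on which no algebraic structure was assumed.
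\end{itemize}

\section{From Entropy Rates to Exact Independence}

We use the following standard rules, none of which needs ergodicity (see \cite{downarowicz}).
\begin{itemize}
\item {\bf (d.1):} $h(A\vee A'|C)=h(A|C)+h(A'|A\vee C)$. Also, $h(A|C)$ increases with $A$, decreases with $C$, and equals $h(\alpha|C)$ if $\alpha$ generates $A$.
\item {\bf (d.2):} If $A_n\uparrow A$, then $h(A_n|C)\to h(A|C)$. If $C_n\uparrow C$ and $h(A)<\infty$, then $h(A|C_n)\to h(A|C)$.
\item {\bf (d.3):} If $A\perp_C A'$, then $h(A|A'\vee C)=h(A|C)$.
\item {\bf (d.4):} $h_m(A|C)=m\,h(A|C)$, where $h_m$ is computed with $T^m$ in place of $T$.
\end{itemize}
In particular, $\prec$ is transitive and is preserved by countable joins, and $h(A|C)$ depends only on the $\approx$-classes of $A$ and $C$. We also use repeatedly that $A\perp_CA'$ implies $A\cap A'\subset C$.

\subsection{Zero information rate}

The lemmas of this subsection go back to Rokhlin and Sinai \cite{rokhlinsinai}, Berg \cite{berg} and Thouvenot \cite{thouvenot}; see also \cite{gtw}. We prove them in the form we need.

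{\bf Lemma 2.1.} {\it Let $C\subset C'$ and $h(A|C')=h(A|C)<\infty$. If $A'\prec A\vee C$, then $h(A'|C')=h(A'|C)$.}

{\it Proof.} We have $h(A|C)=h(A\vee A'|C)=h(A'|C)+h(A|A'\vee C)$, and the same identity holds with $C'$. When $C$ is replaced by $C'$, neither term on the right increases and their finite sum is unchanged. So both terms are unchanged. $\Box$

{\bf Lemma 2.2.} {\it For every finite partition $\alpha$ and factor $C$,}
$$\lim_{m\to\infty}h_m(\alpha|C)=H(\alpha|\overline C).$$

{\it Proof.} By (d.4), $h_m(\overline C|C)=0$. Hence $h_m(\alpha|C)=h_m(\alpha|\overline C)\leq H(\alpha|\overline C)$. For the other direction, consider the factor $R\define\bigcap_m(\alpha_m^\infty\vee C)$. Since $C\subset R\subset\alpha_1^\infty\vee C$, we have $h(\alpha|R)=h(\alpha|C)$. By (d.1), $h(\alpha|C)=h(R|C)+h(\alpha|R)$, and so $R\subset\overline C$. By the reverse martingale theorem,
$$h_m(\alpha|C)\geq H(\alpha|\alpha_m^\infty\vee C)\to H(\alpha|R)\geq H(\alpha|\overline C).\qquad\Box$$

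{\bf Lemma 2.3.} {\it Let $C\subset A$, $C\subset C'$ and $h(A|C')=h(A|C)<\infty$. Then $A$ and $\overline{C'}$ are conditionally independent given $A\cap\overline C$.}

{\it Proof.} Let $\alpha\subset A$ be a finite partition. By (d.4) the hypothesis holds for $T^m$, so Lemma 2.1 gives $h_m(\alpha|C')=h_m(\alpha|C)$. Let $m\to\infty$. Apply Lemma 2.2 to the left side in the whole system, and to the right side in the system $A$. We get $H(\alpha|\overline{C'})=H(\alpha|A\cap\overline C)$. Since $A\cap\overline C\subset\overline{C'}$ and $\alpha$ is arbitrary, this is the assertion. $\Box$

\subsection{Repeated use of the keys}

Fix a configuration in a system $(\Omega,P,T)$ with Pinsker factor $Y$. Put $B\define\overline a$, so that $Y\subset B$ and $h(B)<\infty$. Let $b$ be a random object generating $B$, and let $P_b$ be the conditional distribution on $\Omega$ given $b$.

For $2\leq N\leq\infty$, the {\it $N$-sample system} is $\Omega^N$ with the measure $\int P_b^N\,dP$ and with $T$ acting on each coordinate. Its coordinates $\xi_j$ share the factor $B$ and are IID given $B$. Let $x_{r,j}$ be the copy of the text $x_r$ in $\xi_j$. Taking closures in the $N$-sample system, define
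$$U_r\define\bigvee_jx_{r,j},\qquad W\define\bigcap_{r=1}^k\overline{U_r}.$$

{\bf Lemma 2.4.}
\begin{itemize}
\item {\bf (a):} {\it $h(A|U_r)=h(A)$ for every factor $A\subset B$, and $B\perp_Y\overline{U_r}$.}
\item {\bf (b):} {\it $U_1,\ldots,U_k$ are conditionally independent given $W$.}
\item {\bf (c):} {\it $h(U_s|W)=h(U_s|U_r)<\infty$ for $r\neq s$.}
\end{itemize}

{\it Proof.} Let $U_r^n\define x_{r,1}\vee\cdots\vee x_{r,n}$. By (d.3) and (a.2),
$$h(U_r^n|B)=n\,h(x_r)\geq h(U_r^n).$$
Thus $h(B|U_r^n)=h(B)$ by (d.1), and $h(B|U_r)=h(B)$ by (d.2). Lemmas 2.1 and 2.3, with $C$ trivial, give (a), because the largest zero-entropy factor of $B$ is $Y$.

Fix $r\neq s$. Put $a'\define\bigvee_{q\neq r,s}a_{rq}$ and $V_s\define\bigvee_{q\neq s}U_q$. By (a) and (a.3),
$$h(a_{rs}|U_r\vee a')=h(a_{rs}\vee a')-h(a')=h(a_{rs})=h(a_{rs}|U_r).$$
By (a.1), $U_s\prec U_r\vee a_{rs}$. So Lemma 2.1 gives
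$$h(U_s|U_r\vee a')=h(U_s|U_r)\leq h(a_{rs}).$$
Since $U_r\subset V_s\prec U_r\vee a'$, it follows that
\begin{equation}
h(U_s|V_s)=h(U_s|U_r)<\infty.
\label{markovrate}
\end{equation}
Lemma 2.3 with $A=\overline{U_r\vee U_s}$, $C=U_r$ and $C'=V_s$ now yields
\begin{equation}
\overline{U_s}\perp_{\overline{U_r}}\overline{V_s},\qquad r\neq s.
\label{markov}
\end{equation}

The rest is the double Markov argument of information theory \cite{ck}, \cite[Lemma 1]{kr}. By (\ref{markov}), $\overline{U_s}\cap\overline{U_q}\subset\overline{U_r}$ for distinct $q,r,s$. Hence any two of the closures intersect in $W$. Let $E$ be an event in $U_s$. By (\ref{markov}), its conditional probability given $\overline{V_s}$ is $\overline{U_r}$-measurable for every $r\neq s$. There are at least two such $r$, so this conditional probability is $W$-measurable. Thus $U_s\perp_W\overline{V_s}$ for every $s$. This proves (b), and (c) follows from (d.3) and (\ref{markovrate}). $\Box$

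\section{Some Theory of Exchangeable Arrays}

This section does not involve entropy. It adapts Vershik's classification of measurable functions of several variables \cite{vershik}, and the compactness of their symmetry groups \cite{vh,ls}. Producing a compact group from graph couplings is also the idea of Veech's theorem \cite{veech}.

We first record some conventions. Let $M,M'$ be compact metric spaces, and let $g:(M,m)\to(M,m')$ be a measure-preserving bijection. If $o$ is a probability measure on $M\times M'$ with first marginal $m$, let $g\cdot o$ be its image under $g\times{\rm id}$. We have $o'=g\cdot o$ exactly when $g,o,o'$ are the three two-dimensional marginals of a measure on $M\times M\times M'$. This is a closed condition in compact spaces, so $(g,o)\to g\cdot o$ is continuous wherever it is defined. Composition and inversion of bijections are continuous for the same reason.

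The value $gu$ has a version that is Borel in $(g,u)$, since disintegrations can be chosen to depend measurably on the measure. When we choose a point measurably from each nonempty section of a Borel set, we use the Jankov-von Neumann theorem \cite[Thm.~18.1]{kechris} and discard a null set. We also use de Finetti's theorem \cite{kallenberg}: the empirical measures of an exchangeable sequence converge almost surely, and the sequence is IID given the limit, with the limit as its distribution. We call the limit the {\it directing measure}.

{\it Definitions.} Fix a countable set $L$ and positive integers $n(l)$, $l\in L$.
\begin{itemize}
\item A {\it structure} $(\Xi,\rho,F)$ consists of a compact metric space $\Xi$, a probability measure $\rho$ on it, and Borel functions $F_l:\Xi^{n(l)}\to[0,1]$.
\item The {\it array} of a sequence $(\xi_j)$ in $\Xi$ is the family of all numbers $F_l(\xi_{j_1},\ldots,\xi_{j_{n(l)}})$ with distinct indices. The {\it array law} of the structure is the distribution of the array of an IID sequence drawn from $\rho$.
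\item The structure is {\it pure} if the map $u\to(F_l(u,\cdot))_l\in\prod_lL^2(\rho^{n(l)-1})$ is one-to-one off a null set.
\item A {\it matching} of $(\Xi,\rho,F)$ with $(\Xi',\rho',F')$ is a coupling $\lambda$ of $\rho$ and $\rho'$ such that, for every $l$, we have $F_l(u_1,\ldots,u_{n(l)})=F'_l(u_1',\ldots,u'_{n(l)})$ almost surely when the pairs $(u_j,u_j')$ are IID with distribution $\lambda$.
\end{itemize}

{\bf Lemma 3.1.} {\it Suppose that the family $F$ is closed under permuting arguments, and that $\rho_y$ is a measurable family of probability measures on $\Xi$. Then there are pure structures $(M,m_y,f^y)$ on $M=[0,1]^{\mathbb N}$, measurable in $y$, with the same array laws as $(\Xi,\rho_y,F)$.}

{\it Proof.} Let $\pi_y(\xi)\in M$ list the numbers $\int_EF_l(\xi,\cdot)\,d\rho_y^{n(l)-1}$, where $l\in L$ and $E$ runs through a countable generating algebra of $\Xi^{n(l)-1}$. Let $m_y$ be the distribution of $\pi_y$ under $\rho_y$. Define $f^y_l(u_1,\ldots,u_{n(l)})$ by integrating $F_l$ against the product of the conditional distributions of $\rho_y$ given $\pi_y=u_j$. All these objects can be taken jointly measurable.

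The $L^2$-valued map $\xi\to F_l(\xi,\cdot)$ is $\pi_y$-measurable. So $F_l$ is unchanged, almost everywhere, by taking the conditional expectation given $\pi_y$ in its first argument. By closure under permutations, the same holds in every argument. Therefore $F_l=f^y_l\circ(\pi_y\times\cdots\times\pi_y)$ almost everywhere, and the array laws agree. Substituting this identity into the definition of $\pi_y$ recovers almost every $u$ from the classes $f_l^y(u,\cdot)$. This is purity. $\Box$

{\bf Lemma 3.2.}
\begin{itemize}
\item {\bf (a):} {\it Under a matching of a pure structure with any structure, the first coordinate is a measurable function of the second.}
\item {\bf (b):} {\it Suppose that the arrays of two exchangeable sequences $(u_j)$ and $(u'_j)$ have the same distribution. Glue the sequences over the array. Then $(u_j,u_j')_j$ is exchangeable, and its directing measure is almost surely a matching of its two marginals.}
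\item {\bf (c):} {\it The matchings of a pure structure $(M,m,f)$ with itself form a compact group $G$ of measure-preserving bijections. If two IID sequences $(\eta_j)$ and $(\eta_j')$ drawn from $m$ are glued over the array, then $\eta_j'=g\eta_j$ for all $j$, where $g$ is Haar distributed on $G$ and independent of $(\eta_j)$.}
\end{itemize}

{\it Proof.} (a) Let $\lambda$ be the matching. By Fubini's theorem, for $\lambda$-almost every $(u,u')$ we have $F_l(u,\cdot)=F_l'(u',\cdot)$ in $L^2(\lambda^{n(l)-1})$ for all $l$. Off a null set, the left sides form a one-to-one Borel function of $u$. Such a function has a Borel inverse.

(b) A finite permutation of the indices preserves the distribution of each sequence and acts in the same way on both arrays. By uniqueness of conditional distributions, it preserves the glued measure. The two arrays agree almost surely, so they also agree given the directing measure. This says that the directing measure is a matching.

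(c) By (a), applied in both directions, the self-matchings are exactly the graph measures of the measure-preserving bijections that preserve every $f_l$ almost everywhere. These form a group $G$. It is the set of self-couplings $\lambda$ of $m$ at which all the integrals
$$\int|f_l(u_1,\ldots,u_{n(l)})-f_l(u_1',\ldots,u'_{n(l)})|\,d\lambda^{n(l)}$$
vanish. Each integral is continuous on the compact set of self-couplings, as one sees by approximating $f_l$ in $L^1(m^{n(l)})$ by continuous functions. So $G$ is compact.

By (b), the directing measure $g$ of $(\eta_j,\eta_j')_j$ lies in $G$, and hence $\eta_j'=g\eta_j$. Given $g$, the $\eta_j$ are IID with distribution $m$, so $(\eta_j)$ is independent of $g$. Fix $\gamma\in G$. Applying $\gamma$ to every term of $(\eta_j')$ preserves its distribution and its array, and therefore preserves the glued measure. Thus $\gamma g$ has the same distribution as $g$, and $g$ is Haar distributed. $\Box$

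\section{Group Configuration Theorem}

The converse part of Theorem 1.2 is short. Given (c.1)-(c.3), we have
$$x_s\prec z_s\prec z_r\vee d_{rs}\prec x_r\vee a_{rs},$$
which is (a.1). Also $z_r\perp_Ya$, so $h(x_r|a)=h(z_r|a)=h(z_r)=h(x_r)$, which is (a.2).

For the direct part, replace the system by the closure of the join of the texts and keys. This does not change $Y$, and the original system can be glued back on at the end. Work in the $\infty$-sample system, write $\bxi=(\xi_j)$, and identify the given system with $\xi_1$. By (a.1),
\begin{equation}
\xi_j\prec x_{r,j}\vee B\quad\mbox{for all }r,j.
\label{small}
\end{equation}
We may assume that $\Omega$ is a compact metric space and that $T$ is a Borel bijection. Likewise, we regard each text as a Borel map $x_r$ into a compact metric space with a Borel bijection $T_r$, where $x_r\circ T=T_r\circ x_r$ almost surely. Let $y$ generate $Y$. Statements about $y$ hold outside an invariant null set.

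{\it Proof of Theorem 1.2 Part 1.} We show that $W$ is generated by an array. Finite permutations of the coordinates commute with $T$ and preserve each $U_r$. So they preserve $W$. Put $W_n\define W\cap(\xi_1\vee\cdots\vee\xi_n)$ for $n\geq1$.

Let $\phi$ be bounded and $W$-measurable. Its average over the permutations of $\{n+1,\ldots,n'\}$ is $W$-measurable. As $n'\to\infty$, these averages converge to $E[\phi|\xi_1,\ldots,\xi_n]$, by the reverse martingale theorem and the Hewitt-Savage law. This conditional expectation is therefore $W_n$-measurable. Letting $n\to\infty$ gives $W=\bigvee_nW_n$.

For each $n$, choose countably many Borel functions $\Omega^n\to[0,1]$ that generate $W_n$. Add all functions obtained from them by permuting arguments and by composing with powers of $T\times\cdots\times T$. We obtain a family $(F_l)_{l\in L}$ and a bijection $\sigma$ of $L$ with
$$F_{\sigma l}=F_l\circ(T\times\cdots\times T).$$
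The array $w$ of $\bxi$ generates $W$, and $T$ acts on $w$ by the relabeling $\sigma$.

{\it Proof of Theorem 1.2 Part 2.} We construct the message space and the groups. Let $Q_y$ be the conditional distribution of $w$ given $y$. By Lemma 2.4(a), $B\perp_YW$. So for almost every $b$, the structure $(\Omega,P_b,F)$ has array law $Q_y$, where $y$ is determined by $b$. Choose one such $b$ for each $y$, measurably, and apply Lemma 3.1. This gives pure structures $(M,m_y,f^y)$ with array laws $Q_y$.

Let $G_y$ be the compact group of self-matchings of $(M,m_y,f^y)$. The set of pairs $(y,g)$ with $g\in G_y$ is Borel, since it is defined by the vanishing of countably many integrals. The Haar measure of $G_y$ is measurable in $y$, by its description in Lemma 3.2(c).

By stationarity, the relabeled structure $(M,m_y,(f^y_{\sigma l})_l)$ has array law $Q_{Ty}$. By Lemma 3.2(b) it has a matching with $(M,m_{Ty},f^{Ty})$. Choose one measurably in $y$. Both structures are pure, so by Lemma 3.2(a) this matching is a measure-preserving bijection $S_y$. It satisfies
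\begin{equation}
f^{Ty}_l(S_yu_1,\ldots,S_yu_{n(l)})=f^y_{\sigma l}(u_1,\ldots,u_{n(l)})\quad\mbox{a.e.}
\label{equivariance}
\end{equation}
Hence $\theta_y(g)=S_ygS_y^{-1}$ maps $G_y$ onto $G_{Ty}$.

Given $y$, let $\bet=(\eta_j)$ be IID with distribution $m_y$. The map $(y,(\eta_j))\to(Ty,(S_y\eta_j))$ makes $(y,\bet)$ a system. By (\ref{equivariance}), $y$ and the array of $\bet$ form a factor of it that is a copy of $(y,w)$. Glue this system to the $\infty$-sample system over $(y,w)$. From now on,
\begin{equation}
W\subset Y\vee\bet,\qquad \bxi\perp_W\bet.
\label{glued}
\end{equation}

{\it Proof of Theorem 1.2 Part 3.} We study how each text is coupled to the message. By Lemma 3.2(b), applied given $y$, the pairs $(\eta_j,\xi_j)$ are exchangeable. Their directing measure $\Lambda$ is a matching of $(M,m_y,f^y)$ with $(\Omega,P_b,F)$. The second marginal of $\Lambda$ determines $b$, and the pairs are IID given $\Lambda$. Thus
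\begin{equation}
Y\subset B\subset\Lambda,\qquad \bet\perp_Y\Lambda,\qquad \bxi\perp_B\Lambda.
\label{definetti}
\end{equation}
Let $o_r$ be the directing measure of $(\eta_j,x_{r,j})_j$, which is the image of $\Lambda$ under ${\rm id}\times x_r$. The transformation sends $\Lambda$ to its image under $S_y\times T$, and $o_r$ to its image under $S_y\times T_r$. So $\Lambda$ and $(y,o_1,\ldots,o_k)$ are factors. We establish two properties.
\begin{itemize}
\item {\bf Property 1:} Given $y$, the measures $o_1,\ldots,o_k$ are independent.
\item {\bf Property 2:} Given $y$, the measure $o_r$ is distributed as $g\cdot p_r(y)$, where $g$ is Haar distributed on $G_y$ and $p_r$ is a measurable function of $y$.
\end{itemize}

By (\ref{glued}) and Lemma 2.4(b), the $U_r$ are independent given $(y,\bet)$. Since $o_r$ is a function of $\bet$ and $U_r$, the $o_r$ are also independent given $(y,\bet)$. By (\ref{definetti}), their joint distribution given $(y,\bet)$ equals their joint distribution given $y$. This proves Property 1.

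For Property 2, let $[o_r]$ be the image of the Haar measure of $G_y$ under $g\to g\cdot o_r$. It is a function of $\Lambda$, and its support is the orbit of $o_r$. Temporarily glue on a second copy $\bet'$ of $\bet$ over $W$, and let $o_r'$ be the directing measure of $(\eta_j',x_{r,j})_j$. By Lemma 3.2(c), $\eta_j'=g\eta_j$, where, given $y$, the element $g$ is Haar distributed and independent of $\bet$. Since $\bet'$ is independent of $\bxi$ given $(y,\bet)$, the element $g$ is independent of $(\bxi,\bet)$ given $y$. Hence $o_r'=g\cdot o_r$, and the conditional distribution of $o_r'$ given $(\bxi,\bet)$ is $[o_r]$.

We can also compute this conditional distribution by integrating $\bet'$ against its conditional distribution given $W$. This shows that $[o_r]$ equals the conditional distribution of $o_r$ given $\bxi$, and that it is measurable with respect to $W\vee U_r\subset\overline{U_r}$. Being a function of $\bxi$ and also of $\Lambda$, it is $B$-measurable by (\ref{definetti}). Being measurable for both $B$ and $\overline{U_r}$, it is $Y$-measurable by Lemma 2.4(a). Choose $p_r(y)$ measurably in its support. Property 2 follows.

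{\it Proof of Theorem 1.2 Part 4.} We lift the measures $o_r$ to group elements. Write $\Phi_{r,y}(o)$ for the image of $o$ under $S_y\times T_r$. Then
$$\Phi_{r,y}(g\cdot o)=\theta_y(g)\cdot\Phi_{r,y}(o),\qquad o_r\circ T=\Phi_{r,y}(o_r).$$
So $\Phi_{r,y}$ maps the orbit of $p_r(y)$ onto the orbit of $p_r(Ty)$. Choose $c_r(y)\in G_{Ty}$ measurably so that
$$c_r(y)\cdot\Phi_{r,y}(p_r(y))=p_r(Ty).$$
Form the system $(y,g_1,\ldots,g_k)$ in which the $g_r$ are independent and Haar distributed given $y$, with the transformation $g_r\to c_r(y)\theta_y(g_r)$. By the two displays, the map
$$(y,g_1,\ldots,g_k)\to\big(y,\;g_1^{-1}\cdot p_1(y),\ldots,g_k^{-1}\cdot p_k(y)\big)$$
commutes with the transformations. By Properties 1 and 2, its image has the distribution of $(y,o_1,\ldots,o_k)$. Glue the new system to the previous one over this common factor. This is the extension required in the theorem.

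Put $\Gamma\define\Lambda\vee g_1\vee\cdots\vee g_k$. We glued over a factor contained in $\Lambda$, so the pairs $(\eta_j,\xi_j)$ remain IID with distribution $\Lambda$ given $\Gamma$. In particular $\eta_1\perp_Y\Gamma$. Therefore $(y,\eta_1,g_1,\ldots,g_k)$ is a group cipher, and (c.3) holds because $a\subset B\subset\Gamma$.

{\it Proof of Theorem 1.2 Part 5.} We compare the two sets of texts and keys. Since the pairs are IID given $\Gamma$, (\ref{glued}) and Lemma 2.4(c) give
$$n\,h(x_{r,1}|\eta_1\vee\Gamma)=h(x_{r,1}\vee\cdots\vee x_{r,n}|\bet\vee\Gamma)\leq h(U_r|W)<\infty$$
for every $n$. Hence $x_{r,1}\prec\eta_1\vee\Gamma$. In the other direction, $\eta_1$ is a function of $(\Lambda,\xi_1)$ by Lemma 3.2(a). So (\ref{small}) gives $\eta_1\prec x_{r,1}\vee\Gamma$. Put $z_{r,j}\define g_r\eta_j$. Since $z_{r,1}\vee\Gamma=\eta_1\vee\Gamma$, we have shown that
\begin{equation}
h(x_{r,1}|z_{r,1}\vee\Gamma)=h(z_{r,1}|x_{r,1}\vee\Gamma)=0.
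\label{relative}
\end{equation}

Given $\Gamma$, the pairs $(z_{r,j},x_{r,j})_j$ are IID with distribution $g_r\cdot o_r=p_r(y)$. This depends only on $y$, so for each $r$,
\begin{equation}
(z_{r,j},x_{r,j})_{j\geq1}\perp_Y\Gamma.
\label{free}
\end{equation}
By (d.3) we may replace $\Gamma$ by $Y$ in (\ref{relative}), and $Y$ has zero entropy. Thus $x_{r,1}\approx z_{r,1}$, which is (c.1). By symmetry, $x_{r,j}\approx z_{r,j}$ for every $j$.

The graph measure $d_{rs}$ is the limit of the empirical measures of $(z_{r,j},z_{s,j})_j$. Hence
$$d_{rs}\prec U_r\vee U_s\prec U_r\vee a_{rs}.$$
Both $d_{rs}$ and $a_{rs}$ lie in $\Gamma$, and $U_r\perp_Y\Gamma$ by (\ref{free}). So $h(d_{rs}|a_{rs})=h(d_{rs}|U_r\vee a_{rs})=0$, which is (c.2).

Finally, suppose that the configuration is tight. Then $a_{rs}\prec z_{r,1}\vee z_{s,1}\subset z_{r,1}\vee d_{rs}$. By (\ref{free}), $h(a_{rs}|d_{rs})=h(a_{rs}|z_{r,1}\vee d_{rs})=0$. This completes the proof of Theorem 1.2. $\Box$

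\section{Complete Graph Patterns}

{\bf Lemma 5.1.} {\it The keys $d_{rs}$ of a group cipher of finite key rate $t$ satisfy (\ref{pattern}).}

{\it Proof.} Adjoin one more independent Haar element $g_0$, with $c_0$ the identity. Then $h(g_0)=t$. For distinct $r,s\in\{0,\ldots,k\}$ we have $d_{rs}\perp_Yg_r$, so
$$h(d_{rs})=h(d_{rs}|g_r)=h(g_s|g_r)=h(g_s).$$
Since $d_{rs}$ and $d_{sr}$ generate the same factor, all these entropies equal $t$. The keys on a forest are independent given $y$, as one sees by removing one leaf at a time. The keys on a largest forest in $E$ determine all the keys on $E$. $\Box$

\subsection{Proof of Theorem 1.3}

Lemma 5.1 gives the ``if'' part. Conversely, assume (\ref{pattern}). As in Section 4, we may replace the system by the closure of the join of the $a_{rs}$, which has finite entropy. We shall construct $k$ texts for which the $a_{rs}$ are the keys.

For the moment, let $r,s$ denote distinct indices less than $k$. By (\ref{pattern}), the texts $a_{rk}$ and the keys $a_{rs}$ form a tight configuration with $k-1\geq3$ texts. Take its $2$-sample system, and identify the given system with $\xi_1$. Let $x_r$ be the copy of $a_{rk}$ in $\xi_2$. Then $U_r=a_{rk}\vee x_r$, and $h(U_r)=h(U_r|B)=2t$. Define $x_k\define W$.

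By tightness and (a.1), $U_r\vee U_s\approx U_r\vee a_{rs}$. So Lemma 2.4 gives
$$h(U_s|W)=h(U_s|U_r)=h(a_{rs}|U_r)=t.$$
Since $W\prec U_s$, we obtain $h(W)=t$. Next, $a_{rs}\prec a_{rk}\vee U_s$, and so
$$h(a_{rk}|W)\geq h(a_{rk}|U_s)\geq h(a_{rs}|U_s)=t.$$
Thus $h(W\vee a_{rk})\geq2t=h(U_r)$, while $W\vee a_{rk}\prec U_r$. The same argument applies with $x_r$ in place of $a_{rk}$. Therefore
\begin{equation}
x_k\vee a_{rk}\;\approx\;x_r\vee a_{rk}\;\approx\;x_r\vee x_k.
\label{triangle}
\end{equation}

We check that $x_1,\ldots,x_k$, with all the original factors as keys, form a tight configuration. Condition (a.1) and tightness hold for pairs $r,s<k$ because they hold in $\xi_2$. They hold for pairs $r,k$ by (\ref{triangle}). For (a.2), we have $h(x_r|\xi_1)=h(x_r|B)=t=h(x_r)$. By (\ref{triangle}), also $h(x_k|\xi_1)=h(x_r|\xi_1)=t=h(x_k)$. Condition (a.3) follows from (\ref{pattern}), since a star is a forest.

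Theorem 1.2 now gives a group cipher whose keys are equivalent under $\approx$ to the given factors. Its key rate is $t$, by the computation in Lemma 5.1. Its base is the Pinsker factor of the $2$-sample system. To identify this factor, apply Lemma 2.3 with $A=\xi_2$, $C=B$ and $C'=\xi_1$. Since $B$ is its own closure in $\xi_2$, we get $\xi_2\perp_B\overline{\xi_1}$. Hence $\xi_1\vee\xi_2\perp_{\xi_1}\overline{\xi_1}$, and so $\overline{\xi_1}=\xi_1$. The base therefore lies in $\xi_1$ and is the Pinsker factor of the given system. $\Box$

\subsection{Proof of Theorem 1.4}

Conditioning on the Pinsker factor to find invariance under a subgroup is a device also used in \cite{lmp}. Put $u\define(d_{12},d_{12}')$ and $v\define(d_{23},d_{23}')$, so that $vu=(d_{13},d_{13}')$. These three factors are equivalent under $\approx$ to $d_{12}$, $d_{23}$ and $d_{13}$. By Lemmas 5.1 and 2.3, they are pairwise independent given the Pinsker factor.

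Condition on that factor, which fixes $y$ and $y'$. Let $\kappa,\lambda,\rho$ be the conditional distributions of $u,v,vu$ on the compact group $G_y\times G'_{y'}$. Pairwise independence and continuity give $v\kappa=\rho$ for all $v$ in the support of $\lambda$, and $\lambda u=\rho$ for all $u$ in the support of $\kappa$. Fix $u_0$ and $v_0$ in the supports of $\kappa$ and $\lambda$, and let $K$ be the closed subgroup $\{g:\lambda g=\lambda\}$. Then $\kappa u_0^{-1}$ is supported on $K$. It equals $v_0^{-1}\lambda$, so it is invariant under right translation by $K$. It is therefore the Haar measure of $K$. $\Box$

\subsection{Proof of Theorem 1.5}

We use the following results, in which entropy is taken with respect to Haar measure.
\begin{itemize}
\item {\bf (e.1):} If an automorphism of a compact metrizable group has finite entropy, this entropy is a finite or countable sum of numbers ${\rm m}(p)$ \cite{yuzvinskii}; see also \cite{lind}.
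\item {\bf (e.2):} Let $p$ be irreducible in ${\mathbb Z}[u]$, with ${\rm m}(p)>0$. The automorphism dual to multiplication by $u$ on ${\mathbb Z}[u,u^{-1}]/(p)$ is ergodic and has entropy ${\rm m}(p)$ \cite{yuzvinskii,msw}.
\item {\bf (e.3):} An ergodic automorphism of a compact metrizable abelian group has completely positive entropy, and in particular is mixing \cite{rokhlin}.
\end{itemize}

Suppose that a source with completely positive entropy has the pattern. The base in Theorem 1.3 is then a single point. So $t$ is the entropy of an automorphism of one compact metrizable group, and (e.1) applies.

Conversely, let $t=\sum_i{\rm m}(p_i)$. The constant source handles $t=0$, so let $t>0$. Since ${\rm m}$ is additive on products, we may assume that each $p_i$ is irreducible with ${\rm m}(p_i)>0$. The product of the automorphisms in (e.2) is an ergodic automorphism $\theta$ of a compact abelian group $G$, with entropy $t$. By Krieger's theorem \cite{krieger}, it has a finite generating partition. Let $g_1,\ldots,g_k$ be independent Haar elements of $G$. At time $j$, let terminal $\{r,s\}$, $r<s$, emit the cell of the partition that contains $\theta^j(g_sg_r^{-1})$. This source has the pattern of rate $t$ by Lemma 5.1. It is a factor of $\theta\times\cdots\times\theta$, so it has completely positive entropy by (e.3). $\Box$

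\end{document}
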